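# Minimal d-separators in linear time by greedy deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Zander and Liśkiewicz showed that minimal separators in ancestral graphs (AGs) and restricted chain graphs (RCGs) can be tested and found in linear time, also when some nodes are prescribed and others are forbidden. We give a short proof of this theorem directly from the definitions. Each node is split into one copy for the tails of its edges and one for the arrowheads, which turns the relevant separators into node cuts of an undirected graph. In this graph the naive algorithm, which tries once to delete each node, runs in linear time. A single argument covers both classes of graphs, and it needs neither the moralization theorem nor Bayes-Ball rules.

## 1 INTRODUCTION

Graphical causal models express conditional independence through separation. For directed acyclic graphs (DAGs) the appropriate notion is *d-separation* [4]. It extends to ancestral graphs [5], which allow for hidden variables, and to restricted chain graphs [8], which describe families of Markov equivalent DAGs. Unlike separation in undirected graphs, it is not monotone: adding a node to a separator may open a path. This is the main obstacle in computing separators that are minimal under inclusion.

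### 1.1 Algorithms for minimal separators

Model testing, covariate adjustment and the search for conditional instruments all lead to separation problems with side constraints [10, 12]. There are two classical ways to obtain a minimal separator [7, 10]. One deletes nodes greedily from a separator consisting of ancestors and runs a new separation test for each node, in total time $\mathcal O(n(n+m))$ for $n$ nodes and $m$ edges. The other uses the moralization theorem [3, 5] and prunes a cut of the moral graph in two sweeps, one from each side. However, constructing the moral graph is as hard as Boolean matrix multiplication [13].

Van der Zander and Liśkiewicz achieved linear time.

**Theorem 1.1** ([9, Propositions 5.1 and 5.2]). *Let $\mathcal G$ be an AG or an RCG, let $\mathbf X,\mathbf Y$ be disjoint sets of nodes, and let $\mathbf I\subseteq\mathbf R$ be sets of nodes disjoint from $\mathbf X\cup\mathbf Y$. In time $\mathcal O(n+m)$ one can*

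1. *find a minimal separator $\mathbf Z$ of $\mathbf X$ and $\mathbf Y$ with $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$, or report that no separator satisfies these constraints;*
2. *test whether a given set is such a minimal separator.*

*Minimality is meant among the separators containing $\mathbf I$.*

Their proof starts with two lemmas on walks. From these it derives that minimal separators consist of possible ancestors, that it suffices to examine single deletions, and a characterization of minimality by walks. The two sweeps are then carried out by a variant of Bayes-Ball [6] with a table of passing rules.

The closest work to ours is the recent study of front-door adjustment by van der Zander, Mohammadi and Liśkiewicz [11, Sections 3 and 4], which contains a shorter argument for DAGs. It restricts separators to ancestors, invokes the moralization theorem, replaces the cliques of the moral graph by stars around new hub nodes, and performs the two sweeps in the resulting graph of linear size. Other classes of graphs are handled there by further constructions.

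### 1.2 Our contribution

We prove Theorem 1.1 in full without using any earlier result on separation. There are two simplifications.

First, we pass directly from the causal graph to an undirected graph of linear size, by one rule for all types of edges. The proof of this step (Lemma 4.2) takes the place of both the moralization theorem and the restriction to ancestors. It uses only one local property, which AGs and RCGs share.

Second, we show that greedy deletion takes linear time in this graph. Its output is minimal simply because supersets of cuts are cuts, so the theory of minimal separators developed in [9] is not needed. The order of deletions is arbitrary, which also gives a slightly stronger result (Corollary 6.1).

Several ingredients are known. For a DAG, our undirected graph is the factor graph [2] of an ancestral subgraph and a close relative of the hub graph of [11]. The reduction of testing to finding appears in [11, Corollary 13]. The two parts of Lemma 4.2 are counterparts of [9, Lemmas 4.1 and 4.2], and the detour from a collider to a descendant and back is a standard device [1, 6]. Resuming a graph search after an insertion is folklore.

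Section 2 fixes the definitions, and Section 3 illustrates the method on DAGs. Sections 4 and 5 contain the whole proof. Section 6 gives applications, and Section 7 concludes.

## 2 PRELIMINARIES

We use the setting of [9]. A mixed graph $\mathcal G=(\mathbf V,\mathbf E)$ has $n$ nodes and $m$ edges of the types $\to$, $\leftrightarrow$ and $-$, with at most one edge between two nodes. Each end of an edge is an *arrowhead* or a *tail*; an undirected edge has two tails. We write $U\ast\!\!\to V$ for an edge that is $U\to V$ or $U\leftrightarrow V$. The subgraph induced by $\mathbf A$ is $\mathcal G_{\mathbf A}$. Graphs are given by adjacency lists.

A *walk* may repeat nodes, while a *path* may not. A walk is *possibly directed* if each of its steps has the form $U\to V$ or $U-V$, and *directed* if each has the form $U\to V$. The set $pAn(\mathbf W)$, resp. $An(\mathbf W)$, consists of the nodes from which a possibly directed, resp. directed, walk leads to $\mathbf W$. Both sets contain $\mathbf W$.

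An internal occurrence of a node on a walk is a *collider* if both of its edges have an arrowhead at it. A walk has *almost definite status* if it contains no segment $U\ast\!\!\to V-W$, read in either direction. It is *active* given $\mathbf Z$ if all its colliders lie in $An(\mathbf Z)$ and nodes of $\mathbf Z$ occur on it only as colliders. In particular, as in the passing rule of [9], a node $V\in\mathbf Z$ blocks every segment $U-V-W$.

Fix $\mathbf X,\mathbf Y,\mathbf I,\mathbf R$ as in Theorem 1.1. A set $\mathbf Z\subseteq\mathbf V\setminus(\mathbf X\cup\mathbf Y)$ is a *separator* if no walk of almost definite status from $\mathbf X$ to $\mathbf Y$ is active given $\mathbf Z$. A separator $\mathbf Z\supseteq\mathbf I$ is *minimal* if there is no separator $\mathbf Z'$ with $\mathbf I\subseteq\mathbf Z'\subsetneq\mathbf Z$.

In an *AG*, an edge $U\ast\!\!\to V$ implies $V\notin pAn(U)$, and no arrowhead points at an endpoint of an undirected edge. An *RCG* has no edge $\leftrightarrow$ and no possibly directed cycle containing a directed edge, its undirected components are chordal, and $U\to V-W$ implies that $U$ and $W$ are adjacent. DAGs belong to both classes. Maximal ancestral graphs (MAGs) are AGs, and completed partially directed acyclic graphs (CPDAGs) are RCGs.

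We use only the following property of the two classes:

$$\text{if } U\ast\!\!\to V-W, \text{ then } U\to V \text{ and } U\to W. \tag{$\star$}$$

In an AG the premise never holds. In an RCG the first edge must be $U\to V$, so $U$ and $W$ are adjacent. Either of $W-U$ and $W\to U$ would close a forbidden cycle, which leaves $U\to W$.

## 3 MINIMAL SEPARATORS IN DAGS BY GREEDY DELETION

We first describe the method informally for DAGs. Keep only the ancestors of $\mathbf X\cup\mathbf Y\cup\mathbf I$. Attach to each node $V$ a new node $\hat V$, move all arrowheads from $V$ to $\hat V$, and forget the directions. Removing $V$ from this graph blocks every passage through $V$ except the passages as a collider, which need only $\hat V$.

Start with the set $\mathbf Z$ of all permitted ancestors. Let $\mathbf X^\star$ and $\mathbf Y^\star$ be the sets of nodes reachable from $\mathbf X$ and from $\mathbf Y$ without entering $\mathbf Z$. If they intersect, no separator exists. Otherwise a node of $\mathbf Z\setminus\mathbf I$ can be dropped unless it has neighbors in both sets. Dropping a node can only enlarge these sets, so no search has to be repeated.

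For example, consider the DAG $X\leftarrow P\to C\leftarrow Q\to Y$ with the additional edges $C\to X$ and $C\to Y$, and let $\mathbf I=\emptyset$. We start with $\mathbf Z=\{P,Q,C\}$, $\mathbf X^\star=\{X,\hat X\}$ and $\mathbf Y^\star=\{Y,\hat Y\}$. The node $P$ has no neighbor in $\mathbf Y^\star$, so it is dropped, and $\mathbf X^\star$ gains $P,\hat P,\hat C$. Now $Q$ stays because of its neighbors $\hat C$ and $\hat Y$, and $C$ stays because of $\hat X$ and $\hat Y$. The result is $\{Q,C\}$. Trying $Q$ first gives the other minimal separator, $\{P,C\}$.

## 4 GENERALIZED SEPARATORS AS CUTS

Let $\mathcal G$ be any mixed graph satisfying $(\star)$, and let $\mathbf A=pAn(\mathbf X\cup\mathbf Y\cup\mathbf I)$. The undirected *split graph* $\mathcal H$ has two adjacent nodes $V$ and $\hat V$ for every $V\in\mathbf A$. Every edge of $\mathcal G_{\mathbf A}$ is copied to $\mathcal H$, with a tail at $V$ attached to $V$ and an arrowhead at $V$ attached to $\hat V$:

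| edge of $\mathcal G_{\mathbf A}$ | $U\to V$ | $U\leftrightarrow V$ | $U-V$ |
|---|---|---|---|
| copy in $\mathcal H$ | $U-\hat V$ | $\hat U-\hat V$ | $U-V$ |

A set $\mathbf Z\subseteq\mathbf V\setminus(\mathbf X\cup\mathbf Y)$ is a *cut* if $\mathcal H-\mathbf Z$ has no path from $\mathbf X$ to $\mathbf Y$. Here $\mathcal H-\mathbf Z$ arises by removing the nodes of $\mathbf Z\cap\mathbf A$; the nodes $\hat V$ are never removed. Clearly, if $\mathbf Z$ is a cut, then so is every superset of $\mathbf Z\cap\mathbf A$ that avoids $\mathbf X\cup\mathbf Y$.

By a *$\mathbf Z$-walk* we mean a walk from $\mathbf X$ to $\mathbf Y$ in $\mathcal G_{\mathbf A}$ on which nodes of $\mathbf Z$ occur only as colliders. It need not have almost definite status, and its colliders are unrestricted.

**Observation 4.1.** *$\mathbf Z$ is a cut if and only if there is no $\mathbf Z$-walk.*

*Proof.* Contracting the edges $V-\hat V$ turns a path from $\mathbf X$ to $\mathbf Y$ in $\mathcal H-\mathbf Z$ into a walk in $\mathcal G_{\mathbf A}$. Each visit to a node $V\in\mathbf Z$ comes from $\hat V$ alone and is therefore a collider. Conversely, the copies of the edges of a $\mathbf Z$-walk, supplemented where necessary by edges $V-\hat V$ with $V\notin\mathbf Z$, connect $\mathbf X$ to $\mathbf Y$ in $\mathcal H-\mathbf Z$. □

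**Lemma 4.2.** *(a) Every separator $\mathbf Z\supseteq\mathbf I$ is a cut. (b) Every cut $\mathbf Z\subseteq\mathbf A$ is a separator.*

*Proof.* (a) Suppose that $\mathbf Z\supseteq\mathbf I$ is not a cut, and take a shortest $\mathbf Z$-walk. It has almost definite status. Indeed, by $(\star)$ a segment $U\ast\!\!\to V-W$ could be replaced by $U\to W$. This would give a shorter $\mathbf Z$-walk, since $U$ and $W$ both have a tail on the segment and so are not in $\mathbf Z$.

Suppose the walk has a collider $C\notin\mathbf X\cup\mathbf Y\cup\mathbf Z$. As $C\in\mathbf A$ and $\mathbf I\subseteq\mathbf Z$, there is a shortest possibly directed path from $C$ to $\mathbf X\cup\mathbf Y\cup\mathbf I$, and it has a second node $D\in\mathbf A$.

- If $C\to D$, replace this occurrence of $C$ by $C\to D\leftarrow C$.
- If $C-D$, then by $(\star)$ the collider has the form $U\to C\leftarrow W$, and we can replace it by $U\to D\leftarrow W$.

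Since $C\notin\mathbf Z$, and the types of edges at all other occurrences are unchanged, we again have a $\mathbf Z$-walk of almost definite status. One collider has moved one step closer to $\mathbf X\cup\mathbf Y\cup\mathbf I$, and no other collider has appeared or moved. Hence after finitely many replacements all colliders lie in $\mathbf X\cup\mathbf Y\cup\mathbf Z$.

Now take a shortest subwalk from $\mathbf X$ to $\mathbf Y$. It has no internal node in $\mathbf X\cup\mathbf Y$, so all its colliders lie in $\mathbf Z$. It is therefore active, and $\mathbf Z$ is not a separator.

(b) Let $\mathbf Z\subseteq\mathbf A$, and let $\pi$ be an active walk of almost definite status from $\mathbf X$ to $\mathbf Y$. We show that $\pi$ stays in $\mathbf A$, so that it is a $\mathbf Z$-walk and $\mathbf Z$ is not a cut.

The ends of $\pi$ lie in $\mathbf A$, and so do its colliders, because $An(\mathbf Z)\subseteq\mathbf A$. Any other occurrence $V$ has an edge of $\pi$ with a tail at $V$. Follow $\pi$ in the direction of that edge for as long as the next edge has a tail at the current node. We stop at an end of $\pi$ or in front of an arrowhead. In the second case the last edge traversed is directed, because $\pi$ has almost definite status, so we have stopped at a collider. Thus $V\in pAn(\mathbf A)=\mathbf A$. □

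## 5 GENERAL ALGORITHMS

Lemma 4.2 allows us to work with cuts throughout.

> **function** FINDMINSEP($\mathcal G,\mathbf X,\mathbf Y,\mathbf I,\mathbf R$)
> &emsp; Compute $\mathbf A:=pAn(\mathbf X\cup\mathbf Y\cup\mathbf I)$ and the split graph $\mathcal H$
> &emsp; $\mathbf Z:=\mathbf R\cap\mathbf A$
> &emsp; **if** $\mathbf Z$ is not a cut **then return** $\bot$
> &emsp; **for all** $V\in(\mathbf R\cap\mathbf A)\setminus\mathbf I$, in any order, **do**
> &emsp;&emsp; **if** $\mathbf Z\setminus\{V\}$ is a cut **then** $\mathbf Z:=\mathbf Z\setminus\{V\}$
> &emsp; **return** $\mathbf Z$

**Proposition 5.1.** FINDMINSEP *returns a minimal separator $\mathbf Z$ with $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$ if some separator satisfies these constraints, and $\bot$ otherwise. It can be implemented in time $\mathcal O(n+m)$.*

*Proof.* A separator $\mathbf Z'$ with $\mathbf I\subseteq\mathbf Z'\subseteq\mathbf R$ is a cut by Lemma 4.2(a), and then $\mathbf R\cap\mathbf A\supseteq\mathbf Z'\cap\mathbf A$ is a cut too. So the answer $\bot$ is correct. Any other output $\mathbf Z$ is a cut with $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R\cap\mathbf A$, hence a separator by Lemma 4.2(b). Suppose a separator $\mathbf Z'$ satisfied $\mathbf I\subseteq\mathbf Z'\subsetneq\mathbf Z$. Then a node $V\in\mathbf Z\setminus\mathbf Z'$ would have been deleted, because the set tested at its turn contained the cut $\mathbf Z'$. So $\mathbf Z$ is minimal.

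One backward search finds $\mathbf A$, and $\mathcal H$ has at most $2n$ nodes and $n+m$ edges. Two ordinary graph searches mark the sets $\mathbf X^\star$ and $\mathbf Y^\star$ of nodes reachable from $\mathbf X$ and from $\mathbf Y$ in $\mathcal H-\mathbf Z$. The initial set $\mathbf Z$ is a cut exactly if these sets are disjoint.

Inside the loop $\mathbf Z$ is a cut, so a path from $\mathbf X$ to $\mathbf Y$ avoiding $\mathbf Z\setminus\{V\}$ must pass through $V$. Such a path exists exactly if $V$ has a neighbor in $\mathbf X^\star$ and a neighbor in $\mathbf Y^\star$, which one scan of its adjacency list decides. If $V$ is deleted and has a neighbor in one of the two sets, we update that set by resuming its search at $V$, skipping nodes already marked. A set containing no neighbor of $V$ does not change.

Marks are never removed. Thus every adjacency list is scanned at most once by each search and once by a test, for a total time of $\mathcal O(n+m)$. □

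To test a set, we offer it to FINDMINSEP as the set of permitted nodes.

> **function** TESTMINSEP($\mathcal G,\mathbf X,\mathbf Y,\mathbf Z,\mathbf I,\mathbf R$)
> &emsp; **if not** $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$ **then return** false
> &emsp; **return** whether FINDMINSEP($\mathcal G,\mathbf X,\mathbf Y,\mathbf I,\mathbf Z$) equals $\mathbf Z$

**Proposition 5.2.** TESTMINSEP *decides in time $\mathcal O(n+m)$ whether $\mathbf Z$ is a minimal separator with $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$.*

*Proof.* If the call returns $\mathbf Z$, then $\mathbf Z$ is a minimal separator by Proposition 5.1. If $\mathbf Z$ is a minimal separator, the call returns a separator between $\mathbf I$ and $\mathbf Z$, which must be $\mathbf Z$. □

This proves Theorem 1.1. For a DAG stored by lists of parents, and with constant-time set operations, the algorithms inspect no edge outside $\mathcal G_{\mathbf A}$. So the sharper bound in terms of the ancestral subgraph, stated for DAGs in [9], is retained as well.

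## 6 APPLICATIONS

The results of [9] on consistency testing and on minimal adjustment sets call the algorithms of Theorem 1.1 as subroutines, so the ones above can be substituted. In addition, the order of deletions can express which variables one would rather not measure.

**Corollary 6.1.** *Let $\mathbf R\setminus\mathbf I$ be given as an ordered list, and suppose that a separator between $\mathbf I$ and $\mathbf R$ exists. Run in this order,* FINDMINSEP *returns the lexicographically smallest such separator $\mathbf Z$ in time $\mathcal O(n+m)$. That is, for every other such separator $\mathbf Z'$, the first node on which the two sets differ belongs to $\mathbf Z'$.*

*Proof.* Suppose that this first node $V$ lies in $\mathbf Z\setminus\mathbf Z'$. The earlier nodes of $\mathbf Z'$ belong to $\mathbf Z$, and the later ones have not been processed when $V$ is examined. So the set tested at that moment contains $\mathbf Z'\cap\mathbf A$. By Lemma 4.2(a) it is a cut, and $V$ would have been deleted. □

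For instance, if the list is sorted by decreasing cost, the output minimizes the largest cost of a variable used outside $\mathbf I$.

## 7 CONCLUSIONS AND DISCUSSION

The linear time bound for minimal separators rests on two facts. Between $\mathbf I$ and $pAn(\mathbf X\cup\mathbf Y\cup\mathbf I)$, the separators are exactly the cuts of the split graph. As a cut shrinks, the regions reachable from its two sides only grow.

The class of the input graph enters only through $(\star)$. Chordality is never used, and the theorem also holds, with separation defined as in Section 2, for all mixed graphs without undirected edges, even those with directed cycles. General chain graphs, for which [9] asks about a linear time algorithm, can violate $(\star)$ and are not covered by our argument.
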